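\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,array,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{Beyond Markov Seeds: The $\log^{*}n/n$ Law for Universal Simulation\\
from Stationary Processes of Positive Min-Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a random variable can be simulated from $n$ symbols of a finite-alphabet stationary process with positive min-entropy rate and unknown law. For every non-degenerate target distribution $Q$, the best Kolmogorov--Smirnov error that can be guaranteed is $(c(Q)+o(1))\log^{*}n/n$. Here $\log^{*}$ is the iterated logarithm, and $c(Q)\in[1/3,1/2]$ is an explicit constant, equal to $1/2$ for a fair coin and for every continuous target. One sequence of mappings achieves this bound for all such processes. Conversely, every sequence of mappings has at least this error, infinitely often, on some Bernoulli process of nearly maximal min-entropy rate. For finitely supported targets we also find the sharp constant in total variation. A simulator that knows the law has exponentially small error, so the equivalence between universal and non-universal simulation that Yu proved for i.i.d.\ and Markov seeds fails for stationary seeds. The number of bits that can be generated is almost unaffected: if $m_n$ asymptotically uniform bits can be obtained from a finite-alphabet stationary process with knowledge of its law, then one fixed sequence of mappings obtains $m_n-\omega(1)$ of them.
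\end{abstract}

\section{Introduction}

By the Berry--Esseen theorem, the normalized sum of $n$ i.i.d.\ variables with a finite third moment is Gaussian up to an error $O(n^{-1/2})$, whatever their common law. Yu \cite{Yu} viewed this as a result on universal simulation and raised two questions. How fast can the error decay when arbitrary mappings are allowed? Is the decay slower when the law of the seed is unknown? For a continuous target and a finite-alphabet seed that is i.i.d.\ or Markov of a given order, he showed that the optimal error is $2^{-nH_\infty+o(n)}$ whether or not the law is known, where $H_\infty$ is the min-entropy rate \cite[Thms.~3.3 and 4.1]{Yu}. His universal mappings use the fact that all sequences of one type are equally likely. A general stationary process has no such symmetry. In this paper we answer both questions for stationary seeds.

Type classes also underlie the classical generators of von Neumann \cite{vN} and Elias \cite{Elias}, and the generators of Seroussi and Weinberger \cite{SW} for Markov chains of unknown order. For general seeds with a \emph{known} law, Vembu and Verd\'u \cite{VV} found the optimal number of output bits per symbol. For stationary seeds with an \emph{unknown} law, Visweswariah, Kulkarni and Verd\'u \cite{VKV} and Garivier \cite{Gar} obtained outputs that are nearly fair under criteria normalized by the length. Zhou and Bruck \cite{ZB} treated approximately stationary ergodic seeds with the help of a few truly random bits. Without stationarity or such help, there is a well-known obstruction. Santha and Vazirani \cite{SV} showed that no mapping reduces the worst-case bias of a bit over the seeds whose conditional probabilities are only known to be near $1/2$.

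We find that the optimal universal rate for stationary seeds of positive min-entropy rate is
\[
\bigl(c(Q)+o(1)\bigr)\,\frac{\log^{*}n}{n}.
\]
This is faster than the rate in the Central Limit Theorem and far slower than the non-universal rate. The constant measures how well the target $Q$ can be rounded to an empirical distribution. The lower bound holds in the minimax sense for all large $n$, and for a single seed process for infinitely many $n$. That process can be taken to be Bernoulli and arbitrarily close to any non-degenerate i.i.d.\ process in Ornstein's $\bar d$ distance. We then show that the cost of universality lies in the speed of convergence and not in the output length.

Our universal mapping cuts the time axis into long intervals by a local rule, and outputs the position of the present moment within its interval. This is a quantitative form of the Rokhlin tower and of Krieger's marker construction \cite{Krieger}. The cuts are found by the symmetry breaking of Cole and Vishkin \cite{CV} and Goldberg, Plotkin and Shannon \cite{GPS}, iterated over scales as in locally consistent parsing \cite{MSU}. The converse says that no mapping does asymptotically better. It uses the Ramsey property behind Linial's lower bound for distributed colouring \cite{Linial}, in the probabilistic form given by Alon and Feldheim \cite{AF}. That property alone yields only short runs of rounding errors of one sign, which a simulator could cancel by one large correction at the end of each run. The main step is to show that such corrections either form a telescoping sum, which can be removed beforehand, or can themselves be used to bias the output.

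\subsection{Problem Formulation}

Fix a finite alphabet $\X$ with $|\X|\ge2$. A \emph{source} is a stationary $\X$-valued process $(X_i)_{i\in\Z}$, identified with its law $P$. We write $X_i^j=(X_i,\dots,X_j)$, $X^n=X_1^n$ and $P(x^n)=\Pr(X^n=x^n)$. Logarithms are to base $2$, and $\log^{*}x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$. The min-entropy rate is
\[
H_\infty(P):=\liminf_{n\to\infty}-\frac1n\log\max_{x^n}P(x^n).
\]
For $1/|\X|\le\beta<1$, let $\Sc_\beta$ be the class of sources with $P(x^t)\le\beta^t$ for all $t\ge1$ and all $x^t$.

The total variation (TV) distance $|\mu-\nu|_{\TV}$ is the supremum of $|\mu(B)-\nu(B)|$ over Borel sets $B$. The Kolmogorov--Smirnov (KS) distance $|\mu-\nu|_{\KS}$ is the same supremum over half-lines $B=(-\infty,y]$. In each case we call these sets the \emph{test sets}. The target $Q$ is a distribution on $\R$ with distribution function $G$ and quantile function $G^{-1}$.

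\begin{defn}
A \emph{simulator} is a function $f:\X^n\to\R$. For $\theta\in\{\KS,\TV\}$, its error on a source $P$ is $e_\theta(f,P):=|P_{f(X^n)}-Q|_\theta$. The pair $(\theta,Q)$ is \emph{admissible} if $Q$ is not a point mass and, when $\theta=\TV$, the support of $Q$ is finite.
\end{defn}

A non-universal simulator may depend on $P$, and a universal one may not.

\begin{defn}
The \emph{rounding error} of order $g\ge1$ and the \emph{rounding constant} are
\[
d_\theta(g):=g\cdot\min_{y_1,\dots,y_g}\Bigl|\frac1g\sum_{j=1}^g\delta_{y_j}-Q\Bigr|_\theta,
\qquad c_\theta(Q):=\sup_{g\ge1}d_\theta(g).
\]
\end{defn}

Our results are summarized in Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.7cm}|p{4.5cm}|p{5.4cm}|}
\hline
\textbf{Problem} & \emph{Non-universal Simulation} & \emph{Universal Simulation}\\
\hline\hline
Worst-case error over $\Sc_\beta$, $\beta>1/|\X|$, admissible $(\theta,Q)$ & $O(\beta^n)$ (Prop.~\ref{prop:NU}) & $(c_\theta(Q)+o(1))\log^{*}n/n$ (Cor.~\ref{cor:minimax})\\
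\hline
Error on a fixed source with $H_\infty>0$, admissible $(\theta,Q)$ & Exponentially small (Prop.~\ref{prop:NU}) & The same upper bound for every source; attained infinitely often by some source (Thms.~\ref{thm:ach} and \ref{thm:conv})\\
\hline
Uniform output on $M_n$ values with vanishing TV error, any source & Requires $\Pr(M_nP(X^n)>2)\to0$ (Prop.~\ref{prop:NUbits}) & Possible if $M_nP(X^n)\to0$ in probability (Thm.~\ref{thm:bits})\\
\hline
\end{tabular}
\caption{Simulation from a stationary process on a finite alphabet.}\label{tab}
\end{table}

Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. If $Q$ has finite support $\Y$, we regard it as a vector in $\R^{\Y}$. For $z\in\R^{\Y}$ with coordinate sum zero, put $z(B):=\sum_{y\in B}z_y$ and $\|z\|:=\max_Bz(B)=\frac12\sum_y|z_y|$.

\begin{lem}\label{lem:round}
(a) For every $Q$, we have $d_{\KS}(g)=\sup_y\langle gG(y)\rangle$.

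(b) If $Q$ has finite support $\Y$, then
\begin{equation}\label{eq:dTV}
d_{\TV}(g)=\min\Bigl\{\|m-gQ\|:\ m\in\Z^{\Y},\ \sum_ym_y=g\Bigr\}\le|\Y|/2.
\end{equation}
Moreover, for each $\epsilon>0$ the set $\{p:d_{\TV}(p)\ge c_{\TV}(Q)-\epsilon\}$ is infinite and has bounded gaps.
\end{lem}

\begin{proof}
(a) The number of points $y_j\le y$ is an integer. For $y_j=G^{-1}((j-\frac12)/g)$, it is an integer nearest to $gG(y)$ for every $y$.

(b) Moving points into $\Y$ does not increase the TV distance, so the equality in \eqref{eq:dTV} holds with the extra constraint $m\ge0$. If $m_y<0$, transfer one unit to $y$ from a coordinate with $m_{y'}>gQ(y')$. This does not increase the norm and creates no negative coordinate. So the constraint can be dropped. Rounding each coordinate up or down gives the bound $|\Y|/2$.

Choose $g$ with $d_{\TV}(g)\ge c_{\TV}(Q)-\epsilon/2$, and let $0<\eta<\min(1,\epsilon)/|\Y|$. Suppose $\langle(p-g)Q(y)\rangle<\eta$ for all $y$. Then the integer vector nearest to $(p-g)Q$ has sum $p-g$, so $|d_{\TV}(p)-d_{\TV}(g)|\le\epsilon/2$. Such $p$ occur with bounded gaps, because a rotation of a torus is uniformly recurrent.
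\end{proof}

In particular, $1/3\le c_{\KS}(Q)\le1/2$ for every non-degenerate $Q$. The value is $1/2$ for a fair coin and for all continuous $Q$, and $1/3$ for a fair three-sided die. For the uniform distribution on $M$ points, $c_{\TV}(Q)=\lfloor M^2/4\rfloor/M$.

\section{Non-universal Simulation from a Stationary Process}

We record two known benchmarks. The first is the argument of \cite[Prop.~2.2]{Yu}.

\begin{prop}\label{prop:NU}
For every source $P$ there is a simulator $f$ with $e_{\KS}(f,P)\le\frac12\max_{x^n}P(x^n)$. If $Q$ has finite support $\Y$, then also $e_{\TV}(f,P)\le\frac12|\Y|\max_{x^n}P(x^n)$.
\end{prop}

\begin{proof}
Partition $[0,1]$ into intervals of lengths $P(x^n)$. Send $x^n$ to the image under $G^{-1}$ of the midpoint of its interval.
\end{proof}

\begin{prop}\label{prop:NUbits}
If $Q$ is uniform on $M$ points, then every simulator satisfies $e_{\TV}(f,P)\ge\frac12\Pr(MP(X^n)>2)$.
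\end{prop}

\begin{proof}
Let $A=\{x^n:P(x^n)>2/M\}$. The set $f(A)$ has output probability at least $P(A)$, while $Q(f(A))\le|A|/M\le P(A)/2$.
\end{proof}

\section{Universal Simulation from a Stationary Process}

Throughout this section $(\theta,Q)$ is admissible, $c:=c_\theta(Q)$ and $\lambda:=\log^{*}n$.

\subsection{Achievability}

The upper bound needs only that short periods be rare:
\begin{equation}\label{eq:A}
\Pr\bigl(X^n\text{ has a period at most }\gamma n\bigr)=O(1/n)\qquad\text{for some }\gamma>0.
\end{equation}
At most $2|\X|^{\gamma n}$ words have such a period. Hence \eqref{eq:A} holds whenever $H_\infty(P)>0$, and it holds uniformly on each $\Sc_\beta$.

\begin{thm}\label{thm:ach}
Assume $(\theta,Q)$ is admissible. There are simulators $f_n$, depending only on $\X$, $\theta$ and $Q$, such that
\[
e_\theta(f_n,P)\le\bigl(c_\theta(Q)+o(1)\bigr)\frac{\log^{*}n}{n}
\]
for every source satisfying \eqref{eq:A}, and in particular whenever $H_\infty(P)>0$. The bound is uniform on each $\Sc_\beta$.
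\end{thm}

Call a labelling of an interval of $\Z$ \emph{$p$-proper} if distinct sites within distance $p$ have different labels. The following lemma is proved in Appendix~\ref{app:marker}.

\begin{lem}\label{lem:marker}
For every integer $D\ge3$ there is a constant $C_D$ with the following property. For all integers $p\ge D$ and $b\ge1$, there is a shift-equivariant rule that assigns to each $p$-proper labelling $z:\Z\to\{0,1\}^b$ a bi-infinite set $S\subseteq\Z$ whose gaps lie in $(p,3p]$. Whether $i\in S$ depends only on the labels in $[i-w_-,i+w_+]$, where $w_\pm\ge0$ and
\[
w_-+w_+\le p\bigl((1+2/D)\log^{*}b+C_D\bigr).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
\textbf{Universal Mapping:} Fix $D\ge3$ and put
\[
p=\Bigl\lfloor\frac{n}{(1+3/D)\lambda}\Bigr\rfloor,\qquad u=\lceil n\lambda^{-1/3}\rceil,\qquad b=u\lceil\log|\X|\rceil .
\]
Label site $i$ by $z_i=X_{i+1}^{i+u}$. Since $2^b>p$, any $p$-proper labelling of a finite interval extends greedily to a $p$-proper labelling of $\Z$ by elements of $\{0,1\}^b$. Call $i$ a \emph{marker} if the labels on $[i-w_-,i+w_+]$ are $p$-proper and the rule of Lemma~\ref{lem:marker} selects $i$. A \emph{tower} is an interval $[s,s')$ between consecutive markers with $p<s'-s\le3p$.

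For each $g$, fix points $y_1^{(g)},\dots,y_g^{(g)}$ attaining $d_\theta(g)$. Set $V_i=y_j^{(g)}$ if $i$ is the $j$th site of a tower of length $g$, and $V_i=0$ if $i$ is in no tower. For large $n$ we have $\log^{*}b\le\lambda+1$, so the number of consecutive symbols on which $V_i$ depends is at most
\[
w_-+w_++6p+u\le\frac{1+2/D}{1+3/D}\,n+o(n).
\]
This is at most $n$ for $n\ge n_0(D)$. We let $f_n$ be the function of $n$ consecutive symbols that computes $V_i$.

\textbf{Approximation Error:} Let $B$ be a test set. Over any tower, the sum of $1\{V_i\in B\}-Q(B)$ has absolute value at most $c$. Therefore
\[
\Bigl|\sum_{i=1}^N\bigl(1\{V_i\in B\}-Q(B)\bigr)\Bigr|\le\frac{cN}{p}+6p+\#\{1\le i\le N:\ i\text{ is in no tower}\}.
\]
Take expectations, divide by $N$ and let $N\to\infty$. By stationarity,
\begin{equation}\label{eq:tower}
e_\theta(f_n,P)\le\frac cp+\Pr(0\text{ is in no tower}).
\end{equation}

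If the labels on $[-n,n]$ are $p$-proper, then $0$ is in a tower, as one sees by applying Lemma~\ref{lem:marker} to a proper extension. Otherwise $X_{-n+1}^{n+u}$ has a subword of length at least $u$ with a period at most $p$. Tile this range by $O(\lambda^{1/3})$ blocks of length $v=\lfloor u/2\rfloor$. The subword contains one of the blocks. Since $p/v\to0$, condition \eqref{eq:A} bounds the last term of \eqref{eq:tower} by $O(\lambda^{1/3}/v)=O(\lambda^{2/3}/n)$, uniformly in $D$.

Finally, let $D=D(n)\to\infty$ so slowly that $n\ge n_0(D(n))$ for large $n$. This choice does not depend on $P$, and it gives $c/p=(c+o(1))\lambda/n$.
\end{proof}

\begin{rem}
A stationary binary source whose conditional probabilities given the past lie in $[1-\beta,\beta]$ belongs to $\Sc_\beta$. So stationarity removes the obstruction of \cite{SV}, with a bound that is uniform over these sources.
\end{rem}

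\subsection{Converse}

Let $\bar d(P,P')$ be the least value of $\Pr(X_0\ne X_0')$ over stationary couplings of $P$ and $P'$. Equivalently, it is the limit of the optimal expected Hamming distance per symbol between blocks of length $N\to\infty$. It is a complete metric, and
\begin{equation}\label{eq:dbar}
|P_{X^t}-P'_{X^t}|_{\TV}\le t\,\bar d(P,P').
\end{equation}
A source is \emph{Bernoulli} if it is a stationary coding of an i.i.d.\ process. Such sources are ergodic and mixing. We call a source \emph{hidden Markov} if it is a symbol-by-symbol function of a stationary, irreducible, aperiodic finite Markov chain. We use two classical facts of Ornstein theory \cite[Ch.~IV]{Shields}: hidden Markov sources are Bernoulli, and $\bar d$-limits of Bernoulli sources are Bernoulli.

\begin{thm}\label{thm:conv}
Assume $(\theta,Q)$ is admissible. Let $P_0$ be an i.i.d.\ source with $\max_xP_0(x)<\beta<1$, and let $\eta>0$. For every sequence of simulators $f_n:\X^n\to\R$ there is a Bernoulli source $P\in\Sc_\beta$ with $\bar d(P,P_0)\le\eta$ and
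\[
\limsup_{n\to\infty}\frac{n}{\log^{*}n}\,e_\theta(f_n,P)\ge c_\theta(Q).
\]
\end{thm}

The source is built by a sequence of small perturbations, each of which defeats one simulator.

\begin{prop}\label{prop:perturb}
Let $P\in\Sc_{\beta_0}$ be hidden Markov, let $\beta_0<\beta<1$, and let $\epsilon>0$. For all sufficiently large $n$ and every $f:\X^n\to\R$, there is a hidden Markov source $P'\in\Sc_\beta$ with
\[
\bar d(P,P')\le n^{-1/3}\qquad\text{and}\qquad e_\theta(f,P')\ge(c-\epsilon)\frac{\log^{*}n}{n}.
\]
\end{prop}

We need the following version of \cite[Thm.~2]{AF}. Its short proof is included in Appendix~\ref{app:ramsey}.

\begin{lem}\label{lem:ramsey}
For integers $r,k\ge2$ there is $\rho=\rho(r,k)>0$, with $\log^{*}(1/\rho)\le k+\log^{*}(rk^2)+O(1)$, such that the following holds. Let $U_1,\dots,U_{k^2}$ be i.i.d.\ in a finite set, and colour the $k$-tuples of elements of this set with $r$ colours. Then for some colour, with probability at least $\rho$, all the tuples $(U_i,\dots,U_{i+k-1})$ with $1\le i\le k^2-k+1$ have that colour.
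\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:perturb}]
It suffices to treat $\theta=\TV$. Indeed, the KS error of $f$ is at least the TV error of $1\{f\le y\}$ for a coin of bias $G(y)$. By Lemma~\ref{lem:round}, $c_{\KS}(Q)$ is the supremum over $y$ of the TV constants of these coins. We may also assume that $f$ takes values in the support $\Y$, since moving its other values into $\Y$ does not increase the error. As $\epsilon$ is arbitrary, it is enough to prove the bound with $3\epsilon$ in place of $\epsilon$.

Let $E$ be the space of vectors in $\R^{\Y}$ with sum zero, and let $\Lambda=E\cap\Z^{\Y}$. Partition the torus $E/\Lambda$ into finitely many cells of diameter at most $\epsilon$ for the metric induced by $\|\cdot\|$. Let $r$ be $2^{|\Y|}$ times the number of cells. Put $k=\lfloor\lambda-\sqrt\lambda\rfloor$ and $\rho=\rho(r,k)$. For large $n$ we have $\log^{*}(1/\rho)\le\lambda-3$, so
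\begin{equation}\label{eq:rho}
1/\rho\le\log\log n.
\end{equation}
By Lemma~\ref{lem:round}(b), we can choose an integer $p$ with
\[
\frac{n}{k-1}\le p\le\frac n{k-1}+O(1),\qquad d_{\TV}(p)\ge c-\epsilon .
\]
Then $1/p=(1+o(1))\lambda/n$. All estimates below are uniform in $f$.

\textbf{Step 1: A family of perturbations.} A \emph{$P$-word} of length $t$ is a random word with law $P_{X^t}$. Let $U_1,U_2,\dots$ be independent $P$-words of length $p$. Take an integer $T\ge k-1$ and an event $A$, determined by $U_1,\dots,U_T$, with
\begin{equation}\label{eq:event}
\Pr(A)\ge1/\log n .
\end{equation}
A \emph{filling} is a copy of the word $U_1\cdots U_T$ conditioned on $A$. A \emph{separator} is a $P$-word whose length is $n$ or $n+1$, with equal probabilities. A \emph{cycle} is a separator followed by an independent filling. Let $P'$ be the stationary version of an i.i.d.\ concatenation of cycles. The current cycle and the position in it form an irreducible finite Markov chain. This chain is aperiodic because the two cycle lengths differ by one. So $P'$ is hidden Markov.

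We first bound $\bar d(P,P')$, by a transportation argument in the manner of Marton \cite{Marton}. Two copies of the chain underlying $P$, started anywhere, can be coupled to disagree at no more than $C=C(P)$ sites in expectation. Hence $P$ can be coupled with a concatenation of independent $P$-words at an expected cost of $C$ disagreements per word.

Next, let $\Phi$ be a function of $U_1\cdots U_T$ that is $1$-Lipschitz for the Hamming distance. When the hidden states are exposed one by one, the same coupling bounds the martingale differences of $\Phi$ by $C$. Thus $\operatorname{Var}\Phi\le C^2Tp$, and by Cauchy--Schwarz and \eqref{eq:event},
\[
|\E[\Phi\mid A]-\E\Phi|\le C\sqrt{Tp\log n}.
\]
By Kantorovich duality, a filling can be coupled with the unconditioned word within this expected Hamming distance. Since $Tp\ge n\ge p$, the two couplings together give
\[
\bar d(P,P')\le\frac Cp+C\sqrt{\frac{\log n}{n}}\le n^{-1/3}
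\]
for large $n$.

We now show that $P'\in\Sc_\beta$ for large $n$. Put $t_0=\sqrt{\log n}$. For $1\le t\le t_0$, \eqref{eq:dbar} gives $P'(x^t)\le\beta_0^t+t_0n^{-1/3}$. This is at most $\beta^t$, because $\beta^t-\beta_0^t\ge(\beta-\beta_0)\beta_0^{t_0}=n^{-o(1)}$. For $t>t_0$, condition on the positions of the cycles. An interval of length $t$ meets at most $2+t/n\le3t/t_0$ fillings, and each filling has density at most $\log n$ with respect to independent $P$-words. Hence
\[
P'(x^t)\le(\log n)^{3t/t_0}\beta_0^t\le\beta^t,
\]
since $(\log n)^{3/t_0}\to1$. It remains to choose $T$ and $A$.

\textbf{Step 2: The error of a cycle.} A \emph{window} is a block of $n$ consecutive symbols. The \emph{defect} of a window $x$ is $\mathbf{e}_{f(x)}-Q\in E$, where $\mathbf{e}_y$ is the unit vector at $y$. For words $u_1,\dots,u_k$ of length $p$, let $\Delta(u_1,\dots,u_k)$ be the total defect of the $p$ windows that start in $u_1$. These windows fit inside $u_1\cdots u_k$. Note that $\Delta+pQ$ is an integer vector with sum $p$.

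Let $v$ be a word of length $(k-1)p$ and let $W$ be a separator. Define three vectors in $E$:
\begin{itemize}
\item $\alpha(v)$ is the expected total defect of the windows of $Wv$ that start in $W$;
\item $\omega(v)$ is the expected total defect of the windows of $vW$ that start in $v$;
\item $\sigma(v):=\alpha(v)+\omega(v)$.
\end{itemize}
All these windows fit, because $W$ and $v$ both have length at least $n$.

Write $v_i=U_i\cdots U_{i+k-2}$ and $\Delta_i=\Delta(U_i,\dots,U_{i+k-1})$. Given its filling, the expected total defect of the windows that start in a cycle is
\begin{equation}\label{eq:cycle}
\Sigma=\alpha(v_1)+\sum_{i=1}^{T-k+1}\Delta_i+\omega(v_{T-k+2})
=\sum_{i=1}^{T-k+1}\Delta_i'+\sigma(v_{T-k+2}),
\end{equation}
where
\[
\Delta_i':=\Delta_i+\alpha(v_i)-\alpha(v_{i+1})
\]
is a fixed function of $(U_i,\dots,U_{i+k-1})$. Averaging over many cycles gives
\begin{equation}\label{eq:renewal}
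P'_{f(X^n)}-Q=\frac{\E[\Sigma\mid A]}{Tp+n+1/2}.
\end{equation}

\textbf{Step 3: Choice of the event.} We distinguish two cases.

\emph{Case 1: $\Pr(\|\sigma(v_1)\|>3kc)\ge\rho/2$.} For some $B\subseteq\Y$, the event $A=\{\sigma(v_1)(B)>3kc\}$ has probability at least $2^{-|\Y|-1}\rho$. By \eqref{eq:rho}, it satisfies \eqref{eq:event} for large $n$. Take $T=k-1$, so that $\Sigma=\sigma(v_1)$. The denominator in \eqref{eq:renewal} is at most $3kp$. Hence $e_{\TV}(f,P')\ge c/p$.

\emph{Case 2: $\Pr(\|\sigma(v_1)\|>3kc)<\rho/2$.} Take $T=k^2$. Colour $(U_i,\dots,U_{i+k-1})$ by the pair consisting of the cell of $\alpha(v_i)$ in $E/\Lambda$ and the set of coordinates where $\Delta_i'$ is positive. Consider the colour given by Lemma~\ref{lem:ramsey}, and let $B$ be its set of coordinates. Let $A$ be the event that all $T-k+1$ tuples have this colour and that $\|\sigma(v_{T-k+2})\|\le3kc$. Then $\Pr(A)\ge\rho/2$, so \eqref{eq:event} holds.

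On $A$ we have $\Delta_i'(B)=\|\Delta_i'\|\ge0$ for every $i$. For $i\le T-k$, the vectors $\alpha(v_i)$ and $\alpha(v_{i+1})$ lie in the same cell, so their difference is within $\epsilon$ of $\Lambda$. Thus $\Delta_i'$ is within $\epsilon$ of a vector $m-pQ$ with $m\in\Z^{\Y}$ of sum $p$. By \eqref{eq:dTV},
\[
\Delta_i'(B)\ge d_{\TV}(p)-\epsilon\ge c-2\epsilon\qquad(i\le T-k).
\]
Now \eqref{eq:cycle} and \eqref{eq:renewal} give
\[
e_{\TV}(f,P')\ge\frac{(k^2-k)(c-2\epsilon)-3kc}{k^2p+n+1/2}=\frac{c-2\epsilon-o(1)}{p}.
\]

In both cases the error is at least $(c-3\epsilon)\lambda/n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Choose $\max_xP_0(x)=\beta_0<\beta_1<\cdots<\beta$, and put $n_0=1$. Applying Proposition~\ref{prop:perturb} repeatedly, we obtain integers $n_1<n_2<\cdots$ and hidden Markov sources $P_j\in\Sc_{\beta_j}$ with
\[
\bar d(P_j,P_{j-1})\le2^{-j}\min(\eta,n_{j-1}^{-3}),\qquad
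e_\theta(f_{n_j},P_j)\ge\Bigl(c-\frac1j\Bigr)\frac{\log^{*}n_j}{n_j}.
\]
The $\bar d$-limit $P$ is Bernoulli, lies in $\Sc_\beta$, and is within $\eta$ of $P_0$. Also $\bar d(P,P_j)\le n_j^{-3}$. So \eqref{eq:dbar} gives $e_\theta(f_{n_j},P)\ge e_\theta(f_{n_j},P_j)-n_j^{-2}$, and the theorem follows.
\end{proof}

Combining Theorem~\ref{thm:ach} with Proposition~\ref{prop:perturb} for the uniform i.i.d.\ source, we obtain the minimax error.

\begin{cor}\label{cor:minimax}
Assume $(\theta,Q)$ is admissible and $1/|\X|<\beta<1$. Then
\[
\lim_{n\to\infty}\ \frac{n}{\log^{*}n}\ \inf_{f:\X^n\to\R}\ \sup_{P\in\Sc_\beta}e_\theta(f,P)=c_\theta(Q).
\]
\end{cor}

The limit depends on neither $\X$ nor $\beta$. At $\beta=1/|\X|$ the class consists of a single source, and the error is exponentially small.

\section{Simulating a Growing Number of Random Bits}

We now let the target grow with $n$ and ask only that the error vanish. No assumption of ergodicity or positive entropy is made in this section.

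\begin{thm}\label{thm:bits}
There are mappings $F_n:\X^n\to(0,1)$ with the following property. Let $P$ be any source, and let $M_n$ be positive integers such that $M_nP(X^n)\to0$ in probability. Then the TV distance between the law of $\lfloor M_nF_n(X^n)\rfloor$ and the uniform distribution on $\{0,\dots,M_n-1\}$ tends to zero.
\end{thm}

Together with Proposition~\ref{prop:NUbits}, this gives the following comparison.

\begin{cor}
Suppose that some simulators, which may depend on the source $P$, produce $m_n$ bits that are uniform up to a vanishing TV error. If $m_n-m_n'\to\infty$, then the first $m_n'$ binary digits of $F_n(X^n)$ are also uniform up to a vanishing TV error.
\end{cor}

This is the output length that the leftover hash lemma \cite{ILL} gives for a randomly chosen hash function. Here one function serves all sources. A random function works for all sources with short descriptions, an idea used by Trevisan and Vadhan \cite{TV}. We show that the blocks of every non-atomic stationary source are nearly mixtures of uniform distributions on sets whose descriptions cost $o(1)$ bits per element.

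For $A\subseteq\X^n$, let $K_0(A)$ be the prefix Kolmogorov complexity of $A$ given $n$. Let $K(A)$ be the minimum of $\sum_i(1+K_0(A_i))$ over all finite representations $A=\bigcup_iA_i$, with $K(\emptyset)=0$. Then $K(A\cup A')\le K(A)+K(A')$, and Kraft's inequality gives $\sum_A2^{-K(A)}\le2$. For nonnegative weights $\nu$ on the subsets of $\X^n$, write $\mu_\nu:=\sum_A\nu(A)1_A$. Define
\[
\kappa_n(P):=\inf_{\nu:\ \|\mu_\nu\|_1\le1}\Bigl\{\|P_{X^n}-\mu_\nu\|_1+\sum_A\nu(A)K(A)\Bigr\}.
\]
The next proposition is proved in Appendix~\ref{app:kappa}.

\begin{prop}\label{prop:kappa}
If the source $P$ has no atoms as a measure on $\X^{\Z}$, then $\kappa_n(P)\to0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Choose the values $F_n(x)$ independently and uniformly in $(0,1)$. For $M\ge1$ and $B\subseteq\{0,\dots,M-1\}$, put $\phi(x)=1\{\lfloor MF_n(x)\rfloor\in B\}-|B|/M$. By Hoeffding's inequality, the bound
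\begin{equation}\label{eq:hoeff}
\sum_{x\in A}\phi(x)\le\sqrt{|A|\,(M+K(A))}
\end{equation}
fails with probability at most $e^{-2M-2K(A)}$. The sum of these probabilities over $A$, $M$ and $B$ is at most $2\sum_{M\ge1}(2e^{-2})^M<1$. Fix $F_n$ for which \eqref{eq:hoeff} always holds.

Take weights $\nu$ with $\|\mu_\nu\|_1\le1$, and let $L>0$. Select each set $A$ independently with probability $1-e^{-L\nu(A)}$, and let $U$ be the union of the selected sets. Then
\[
\Pr(x\in U)=1-e^{-L\mu_\nu(x)},\qquad\E|U|\le L,\qquad\E K(U)\le L\sum_A\nu(A)K(A).
\]
Apply \eqref{eq:hoeff} to $U$ and use Cauchy--Schwarz. This gives
\[
\sum_x\phi(x)\,\frac{1-e^{-L\mu_\nu(x)}}{L}\le\Bigl(\frac ML+\sum_A\nu(A)K(A)\Bigr)^{1/2}.
\]
For $t\ge0$, the function $(1-e^{-Lt})/L$ is $1$-Lipschitz and differs from $t$ by at most $t\min(1,Lt)$. Since $|\phi|\le1$, optimizing over $\nu$ yields
\[
\sum_xP(x)\phi(x)\le\sqrt{M/L+\kappa_n(P)}+\kappa_n(P)+\E\min\{1,LP(X^n)\}.
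\]
The maximum of the left side over $B$ is the TV error. The hypothesis $M_nP(X^n)\to0$ excludes atoms, so $\kappa_n(P)\to0$. With $M=M_n$ and $L=M_n/\epsilon^2$, the error therefore has upper limit at most $\epsilon$, for every $\epsilon>0$.
\end{proof}

\section{Concluding Remarks}

For i.i.d.\ and Markov seeds, ignorance of the law does not change the error exponent for a continuous target. For stationary seeds of positive min-entropy rate, it changes an exponentially small error into one of exact order $\log^{*}n/n$. At this order, a source of almost full min-entropy is worth no more than any source that merely avoids short periods in the sense of \eqref{eq:A}. Entropy instead determines how many bits can be generated, and there universality costs only an arbitrarily slowly growing number of bits.

These results are asymptotic, and our bounds on the $o(1)$ terms in Section~3 decay only as functions of $\log^{*}n$. The mappings of Theorem~\ref{thm:ach} are explicit. Those of Theorem~\ref{thm:bits} are not, and we claim no convergence rate for them. We have also not determined whether the factor $\log^{*}n$ is needed for the smaller class of stationary Santha--Vazirani sources.

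\appendix

\section{Proof of Lemma~\ref{lem:marker}}\label{app:marker}

We first describe a thinning step. Let $q>0$ be real, let $r\ge3$ be an integer with $rq\le p$, and let $S\subseteq\Z$ be bi-infinite with gaps in $(q,3q]$. Call two points of $S$ \emph{neighbours} if their distance is at most $rq$. Each point has at most $r$ neighbours on its left. The labels form a proper colouring of this graph by strings of $b$ bits.

In one \emph{round}, a point with colour $\xi$ receives the new colour $\bigl((i_1,\xi_{i_1}),\dots,(i_r,\xi_{i_r})\bigr)$. Here $i_j$ is the first coordinate in which $\xi$ differs from the colour of the $j$th left neighbour, and $i_j=1$ if there is no such neighbour. The new colouring is proper. Indeed, if the $j$th left neighbour had colour $\xi'$, then its $j$th pair has the form $(i,\xi_i')$, which cannot equal $(i_j,\xi_{i_j})$.

A round changes the colour length from $\ell$ to $r(\lceil\log\ell\rceil+1)$. Choose an integer $b_0=b_0(r)$ with $b_0\ge r(\log b_0+3)$. If $\ell\le b_0x$ with $x\ge1$, then the new length is at most $b_0\max(\log x,1)$. So after $\log^{*}b$ rounds the colours have at most $b_0$ bits.

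Now go through these colours in order, and put a point in $S'$ unless one of its neighbours is already there. The result is a maximal independent set, so it is bi-infinite and its gaps exceed $rq$. If $s\in S'$, there is a point of $S$ in $(s+rq,s+rq+3q]$. That point is within $rq$ of a point of $S'$, which must lie to the right of $s$. Hence the gaps of $S'$ are at most $2rq+3q\le3rq$.

Each round looks a distance $rq$ to the left only. Each of the at most $2^{b_0}$ selection stages looks a distance $rq$ both ways. So the thinning step turns gaps in $(q,3q]$ into gaps in $(rq,3rq]$, and increases $w_-+w_+$ by at most $rq(\log^{*}b+2^{b_0+1})$.

Let $q_j=p/(3^jD)$, and let $J$ be the least index with $q_J<1$. The set $\Z$ has gaps in $(q_J,3q_J]$. Apply the thinning step $J$ times with $r=3$ to reach the scale $q_0$, and then once with $r=D$. The final gaps lie in $(p,3p]$. Since $\sum_{j<J}q_j\le3p/(2D)$, we obtain $w_-+w_+\le p\bigl((1+2/D)\log^{*}b+C_D\bigr)$. \qed

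\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

Put $T=k^2$. Suppose the increasing $k$-tuples from $\{1,\dots,R\}$ are coloured with $r$ colours. Call an increasing sequence \emph{monochromatic} if all its blocks of $k$ successive terms have the same colour, and suppose that there is no such sequence of length $T$.

Label each $k$-tuple by its colour and by the length of the longest monochromatic sequence that ends with it. This uses at most $rT$ labels. Consecutive tuples, meaning $(i_1,\dots,i_k)$ and $(i_2,\dots,i_{k+1})$ with $i_1<\dots<i_{k+1}$, have different labels.

Next, label each $(k-1)$-tuple by the set of labels of its extensions to the right. Consecutive $(k-1)$-tuples again have different labels, because the label of their union belongs to the first set and not to the second. After $k-1$ such steps, the elements of $\{1,\dots,R\}$ have distinct labels. Hence $R\le R_0$, where $R_0$ is the result of applying $x\mapsto2^x$ to $rT$ a total of $k-1$ times.

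Now take $R=R_0+1$ i.i.d.\ variables, and colour $(i_1,\dots,i_k)$ by the colour of $(U_{i_1},\dots,U_{i_k})$. A monochromatic sequence of length $T$ always exists. There are at most $R^T$ increasing sequences of this length, and the corresponding variables have the same joint law for each of them. A union bound proves the lemma with $\rho=1/(rR^T)$, which satisfies the stated estimate. \qed

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

The function $\kappa_n$ is convex in $P$. By the ergodic decomposition, it suffices to treat two cases.

\textbf{Case 1: Almost every ergodic component has positive entropy.} We use the fact that the two ends of a long block are nearly independent given its middle, so that they play the role of the two independent sources of Chor and Goldreich \cite{CG}.

Put $\pi_j=P(X_{-j+1}^0\mid X_{-\infty}^{-j})$, and $\pi_{j,m}=P(X_{-j+1}^0\mid X_{-m+1}^{-j})$ for $1\le j\le m$. By the chain rule and the ergodic theorem, $-j^{-1}\log\pi_j$ converges almost surely to the entropy of the ergodic component. Hence $\sup_jj^5\pi_j<\infty$ almost surely. Conditioning on $X_{-\infty}^{-j}$ shows that $\E[\pi_{j,m}/\pi_j]\le1$, so $\Pr(\pi_{j,m}>aj^2\pi_j)\le1/(aj^2)$ for $a>0$. Thus, given $\epsilon>0$, there is $\Gamma\ge1$ such that for every $m$,
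\begin{equation}\label{eq:Gamma}
\Pr\bigl(\pi_{j,m}\le\Gamma j^{-3}\text{ for all }1\le j\le m\bigr)\ge1-\epsilon .
\end{equation}
We may assume that the same holds for the time-reversed source.

Fix $\ell$, and write $X^n=UWV$ with $|U|=|V|=\ell$ and $|W|=s=n-2\ell$. With $H_m=H(X^m)$, we have
\[
I(U;V\mid W)=2H_{n-\ell}-H_{n-2\ell}-H_n\to0,
\]
because the increments of $H_m$ converge. By Pinsker's inequality, $P_{X^n}$ is within $o(1)$ in $\ell^1$ of
\[
\tilde P(uwv):=P(w)P(u|w)P(v|w).
\]

Put $D=\ell^3/\Gamma$. Call $w$ \emph{good} if $P(w)>0$ and $P(w)/P(w_1^{s-j})\le\Gamma j^{-3}$ for all $1\le j\le s$. Call $u$ good for $w$ if $P(u|w)\le1/D$, and similarly for $v$. By \eqref{eq:Gamma}, the triples that are not entirely good have $\tilde P$-probability at most $3\epsilon$.

We define a random set as follows. Take $t$ uniform in $[0,1]$, and let $\mathcal W$ be the set of good $w$ with $P(w)>t$. For each $w\in\mathcal W$, put each good $u$ in $\mathcal U_w$ with probability $DP(u|w)$, and each good $v$ in $\mathcal V_w$ with probability $DP(v|w)$, all independently. Let
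\[
A=\{uwv:\ w\in\mathcal W,\ u\in\mathcal U_w,\ v\in\mathcal V_w\},
\]
and let $\nu$ be $D^{-2}$ times the law of $A$. Then $\mu_\nu$ is the restriction of $\tilde P$ to the good triples.

To describe $A$, give $\ell$, the prefix tree of $\mathcal W$, and the two lists at each leaf. The tree costs $O(1)$ bits per node. For $j\ge1$, a word $w'$ of length $s-j$ is a node only if $t<\Gamma j^{-3}P(w')$. So the expected number of nodes is at most $1+\Gamma\sum_jj^{-3}=O(\Gamma)$. The lists have at most $2D$ entries in total in expectation, at $O(\ell)$ bits each. Therefore
\[
\limsup_{n\to\infty}\kappa_n(P)\le3\epsilon+O\Bigl(\frac{\Gamma+\ell+D\ell}{D^2}\Bigr).
\]
Let $\ell\to\infty$ and then $\epsilon\to0$.

\textbf{Case 2: Almost every ergodic component has zero entropy.} Let $C(x)$ denote the prefix complexity of a word $x$. By the universality of the Lempel--Ziv code \cite{ZL}, $C(X^p)/p\to0$ almost surely. This ratio is also bounded by a constant.

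Put $m=\lfloor n/4\rfloor$ and $W_i=X_{i+1}^{i+n}$. Let $\tau(w)$ be the smaller of $m$ and the least period of $w$. For $1\le p\le m$, define the random set
\[
A_p=\{W_i:\ 0\le i<p,\ \tau(W_i)=p\}.
\]
The windows listed here are distinct, since two equal ones would have a period less than $p$. By stationarity, $\Pr(w\in A_p)=pP(w)1\{\tau(w)=p\}$. Fix $p_0$, and for $m>p_0$ let $\nu=\sum_{p_0<p\le m}p^{-1}\operatorname{Law}(A_p)$. Then $\mu_\nu\le P_{X^n}$ and
\[
\|P_{X^n}-\mu_\nu\|_1=\Pr(\tau(X^n)\le p_0)\to0,
\]
because $P$ gives no mass to periodic sequences.

The set $A_m$ is determined by $n$ and $X^{n+m}$, so $\E K(A_m)/m\to0$. Now let $p<m$. All the windows $W_0,\dots,W_{m-1}$ contain the core $X_{m+1}^n$, whose length is at least $3m$. If one of them has least period $p$, then so does the core. Indeed, if the core had a period $q<p$, it would have period $\gcd(p,q)$ by the Fine--Wilf theorem \cite{FW}, and this period would extend to the window. Hence at most one $p<m$ has $A_p\ne\emptyset$.

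For this $p$, the indices $i$ that occur in $A_p$ form an interval, since the union of two $p$-periodic windows containing the core is $p$-periodic. So $A_p$ is determined by $n$, this interval, and $X_{m+1}^{m+p}$. By stationarity,
\[
\limsup_{n\to\infty}\kappa_n(P)\le\E\sup_{p>p_0}\frac{C(X^p)+O(\log p)}{p}.
\]
The right side tends to zero as $p_0\to\infty$, by bounded convergence. \qed

\end{document}
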